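\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\title{Double Centering: A Short Proof that Adjacent Pairs Control the Wasserstein Convergence of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Yang, Daskalakis and Karniadakis: for Markov chains on compact domains with suitably Lipschitz transition kernels, Wasserstein convergence of the laws of adjacent pairs implies Wasserstein convergence of the joint law. We center a test function twice, with the backward kernel of the approximating chain and with the forward kernel of the limiting chain. The two operations commute, so the result has mean zero under both chains. This identity replaces the Arzel\`a--Ascoli theorem, the subsequences and the argument by contradiction in the original proof. The only result we use beyond elementary probability is Kantorovich--Rubinstein duality. The proof also bounds the joint Wasserstein-1 error linearly by the pairwise errors, with a constant independent of the dimensions, and it extends to unbounded domains.
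\end{abstract}

\section*{Introduction}

When particles can be tracked from one snapshot to the next, their dynamics can be learned by fitting the joint law of all the recorded positions. The dimension of that law grows with the number of snapshots, and it is cheaper to fit only the laws of adjacent pairs. In their work on generative ensemble regression, Yang, Daskalakis and Karniadakis justified this reduction for Markov chains in continuous spaces \cite[Theorem 1]{yang2022}. Their proof passes to weak convergence and goes through four lemmas. Its main step supposes that an error term does not vanish, extracts a uniformly convergent subsequence of averaged test functions by the Arzel\`a--Ascoli theorem, and reaches a contradiction.

In this paper we show that no limiting argument is needed at that step. The difference between the expectations of a Lipschitz function under the two chains is {\em exactly} a signed sum of three such differences for shorter chains. We obtain this identity by ``double centering'', a device borrowed from conditional independence testing \cite{daudin1980,shah2020}. There it is known that a doubly centered function has mean zero as soon as one of the two conditional laws used is correct, a property called double robustness (see, e.g., \cite{zhang2024}). Our contribution is to take one conditional law from each chain, so that a single function has mean zero under both. From \cite{yang2022} we keep the averaging of test functions against the kernels, its elementary Lipschitz estimate, which we prove again, and the grouping of interior nodes.

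Bounds of a joint distance by local distances go back to Daskalakis and Pan \cite{daskalakis2017} for the squared Hellinger distance, where nodes are also grouped into three blocks, and to Ding, Daskalakis and Feizi \cite{ding2021} for Wasserstein distances on finite spaces. Bartl and Eckstein \cite{bartl2025} treat continuous spaces, but their local terms compare conditional laws, which is a stronger requirement than comparing laws of pairs. Other works study when conditional independence survives a limit \cite{barbie2014,eder2019,boeken2026}. In particular, Barbie and Gupta \cite{barbie2014} and Boeken et al.\ \cite{boeken2026} show that it does under equicontinuity of conditional laws, which the latter require on one side only. This offers another route to the convergence theorem: prove the closedness result, extract a weak limit point, and identify it. Our proof needs none of these three steps.

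\section*{Problem Setup}

Fix $T\ge3$, $1\le p<\infty$ and $q\ge1$. The node $X_t$ takes values in a compact set $D_t\subset\mathbb{R}^{d_t}$, and every product of these sets carries the $l_q$ norm $\|\cdot\|$. We write $X_{i:j}=(X_i,\dots,X_j)$. For a law $P$ on $D=D_1\times\dots\times D_T$, we denote marginals by $P^{X_{i:j}}$, transition kernels by $P^{X_i|X_j}$, and the integral $\int f\,dP$ by $Pf$. As in \cite{yang2022}, a kernel $P^{X_i|X_j}$ is defined on all of $D_j$. It is $C$-Lipschitz in the Wasserstein-$p$ metric $W_p$ if
\[
W_p\big(P^{X_i|X_j=u},P^{X_i|X_j=v}\big)\le C\|u-v\|\qquad\text{for all }u,v\in D_j.
\]

A law is Markov if the past and the future are conditionally independent given the present. This property is symmetric in time: for $i<j$, the kernel $P^{X_j|X_{j-1}}$ is a conditional law of $X_j$ given $X_{i:j-1}$, and $P^{X_i|X_{i+1}}$ is a conditional law of $X_i$ given $X_{i+1:j}$.

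We use two standard facts. The first is Kantorovich--Rubinstein duality \cite[Remark 6.5]{villani2009}: for probability measures $\mu,\nu$ with finite first moments on a complete separable metric space,
\begin{equation}\label{eqn:dual}
W_1(\mu,\nu)=\sup\{\mu f-\nu f:\ f\text{ is $1$-Lipschitz}\}.
\end{equation}
The second is that, on a space of diameter $R$,
\begin{equation}\label{eqn:compare}
W_1(\mu,\nu)^p\le W_p(\mu,\nu)^p\le R^{p-1}\,W_1(\mu,\nu).
\end{equation}
This follows by applying Jensen's inequality and $\|u-v\|^p\le R^{p-1}\|u-v\|$ to each coupling.

\section*{Convergence from Paired Observations}

The following is Theorem 1 of \cite{yang2022} with its hypotheses unchanged. The estimate (\ref{eqn:rate}) is an additional conclusion.

\begin{theorem}\label{thm:1}
Let $P$ and $P_n$, $n\ge1$, be Markov laws on $D$. Assume that, for some constant $C$, the backward kernels $P_n^{X_t|X_{t+1}}$ and the forward kernels $P^{X_{t+2}|X_{t+1}}$ are $C$-Lipschitz in $W_p$ for all $n$ and $1\le t\le T-2$. Then, for every $n$,
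\begin{equation}\label{eqn:rate}
W_1(P_n,P)\le\big[(C+1)(C+3)\big]^{T-2}\max_{1\le t<T}W_1\big(P_n^{X_{t:t+1}},P^{X_{t:t+1}}\big).
\end{equation}
In particular, if $P_n^{X_{t:t+1}}\to P^{X_{t:t+1}}$ in $W_p$ for $1\le t<T$, then $P_n\to P$ in $W_p$.
\end{theorem}

The complete proof is in section S1 of the supplementary information. It exploits the fact that the two hypotheses point in opposite directions. We can average out the first node with a kernel of $P_n$ and the last node with a kernel of $P$. Both kernels look only at the interior of the chain, so the order of the two averages does not matter.

Two complements, which the proof does not use, follow it. In section S2 we remove the compactness assumption. In section S3 we show by a counterexample that a linear estimate like (\ref{eqn:rate}) fails if either kernel hypothesis is dropped.

\section*{Summary and Discussion}

We have derived the convergence theorem of \cite{yang2022} from one identity and one Lipschitz estimate. Since the argument compares two fixed laws, it also says how accurate the joint law is when the pairs are fitted only approximately. The constant in (\ref{eqn:rate}) depends on neither the dimensions nor the sizes of the domains. It grows exponentially with $T$, and we have not tried to optimize it.

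\section*{Supplementary Information}

\subsection*{S1. Proof for Theorem 1}

\begin{proof}
Fix $n$, put $L=C+1$, and let $\epsilon_k$ be the maximum of $W_1(P_n^{X_{i:j}},P^{X_{i:j}})$ over all windows $X_{i:j}$ of $k$ consecutive nodes. We show that
\begin{equation}\label{eqn:step}
\epsilon_k\le(2L+L^2)\,\epsilon_{k-1},\qquad 3\le k\le T.
\end{equation}

Write a window of $k$ nodes as $(X,Y,Z)=(X_i,X_{i+1:j-1},X_j)$. By the Markov property we may take $P_n^{X|Y}=P_n^{X_i|X_{i+1}}$ and $P^{Z|Y}=P^{X_j|X_{j-1}}$. By hypothesis and (\ref{eqn:compare}), both are $C$-Lipschitz in $W_1$ as functions of $y$. For a Lipschitz function $f(x,y,z)$, define
\[
Af(y,z)=\int f(x,y,z)\,dP_n^{X|Y=y}(x),\qquad
Bf(x,y)=\int f(x,y,z)\,dP^{Z|Y=y}(z),
\]
and regard both again as functions of $(x,y,z)$. If $f$ is $K$-Lipschitz, then $Af$ and $Bf$ are $LK$-Lipschitz. Indeed, changing first the integrand and then the measure, and using (\ref{eqn:dual}),
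\begin{equation}\label{eqn:lip}
\begin{aligned}
|Af(y,z)-Af(y',z')|&\le K\|(y,z)-(y',z')\|+K\,W_1\big(P_n^{X|Y=y},P_n^{X|Y=y'}\big)\\
&\le LK\|(y,z)-(y',z')\|,
\end{aligned}
\end{equation}
and likewise for $B$.

Now let $f$ be $1$-Lipschitz. Both kernels depend only on $y$, so $ABf=BAf$ by Fubini's theorem. Hence, with $I$ the identity operator,
\[
f-Af-Bf+ABf=(I-A)(f-Bf)=(I-B)(f-Af).
\]
The middle expression has mean zero under $P_n$, because $A$ is the conditional expectation given $(Y,Z)$ under $P_n$. The last expression has mean zero under $P$, because $B$ is the conditional expectation given $(X,Y)$ under $P$. Therefore
\begin{equation}\label{eqn:identity}
(P_n-P)f=(P_n-P)Af+(P_n-P)Bf-(P_n-P)ABf.
\end{equation}
Each of $Af$, $Bf$, $ABf$ omits an end node, so it is a function on a window of $k-1$ nodes. Their Lipschitz constants are at most $L$, $L$, $L^2$. By (\ref{eqn:dual}), the right side of (\ref{eqn:identity}) is at most $(2L+L^2)\epsilon_{k-1}$. Taking the supremum over $f$ and the maximum over windows gives (\ref{eqn:step}).

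Since $2L+L^2=(C+1)(C+3)$, iterating (\ref{eqn:step}) gives (\ref{eqn:rate}). The convergence in $W_p$ follows from (\ref{eqn:rate}) and (\ref{eqn:compare}).
\end{proof}

The estimate (\ref{eqn:lip}) is Lemma 1 of \cite{yang2022}. The identity (\ref{eqn:identity}) takes the place of their Lemmas 2 and 3 and of the compactness argument in their Lemma 4.

\subsection*{S2. Unbounded Domains}

The theorem is illustrated in \cite{yang2022} with an Ornstein--Uhlenbeck process, whose state space is not compact. Theorem~\ref{thm:1} remains true for closed sets $D_t\subset\mathbb{R}^{d_t}$, provided that $P$, the $P_n$ and all values of the kernels in the statement have finite $p$-th moments.

Lipschitz functions grow at most linearly, so all the integrals in section S1, including the double integral $ABf$, converge absolutely. The inequality $W_1\le W_p$ does not need a finite diameter. Thus the proof of (\ref{eqn:rate}) is unchanged, and $W_p$ convergence of the pairs gives $P_n\to P$ in $W_1$.

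To pass to $W_p$, recall that for laws with finite $p$-th moments, convergence in $W_p$ is equivalent to weak convergence together with convergence of the $p$-th moments \cite[Definition 6.8 and Theorem 6.9]{villani2009}. Weak convergence follows from convergence in $W_1$. For the moments we may use the equivalent norm $(\sum_t\|x_t\|^p)^{1/p}$ on $D$. The $p$-th moment of $P_n$ is then the sum of the $p$-th moments of the $P_n^{X_t}$. Each of these converges to that of $P^{X_t}$, because $W_p$ convergence of a pair implies $W_p$ convergence of its marginals.

\subsection*{S3. A Counterexample with Only One Kernel Hypothesis}

Take $T=3$, $p=1$, $D_t=[0,1]$ and $0<h<1$, and call the nodes $X,Y,Z$. Under both $P$ and $Q$, let $Y$ be uniform on $\{0,h\}$ and let $Z=Y/h$. Given $Y=y$, let $X$ be Bernoulli with parameter $1/2$ under $P$, and with parameter $(1-h)/2+\min(y,h)$ under $Q$. Both laws are Markov, since $Z$ is a function of $Y$, and $Q^{X|Y}$ is $1$-Lipschitz in $W_1$.

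We have $Q^{YZ}=P^{YZ}$. Moving mass $h/4$ from $(0,0)$ to $(0,h)$ and mass $h/4$ from $(1,h)$ to $(1,0)$ turns $Q^{XY}$ into $P^{XY}$. Hence both pairwise distances are at most $h^2/2$. On the other hand, the $1$-Lipschitz function $f=|x-z|/2$ gives
\[
W_1(Q,P)\ge Pf-Qf=\frac14-\frac{1-h}{4}=\frac h4.
\]
The ratio of the joint distance to the largest pairwise distance is thus at least $1/(2h)$, which is unbounded as $h\to0$. With $Q$ in the role of $P_n$, this shows that without the forward hypothesis no linear estimate holds with a constant depending only on $C$, $T$ and the domains. Reversing time and exchanging $P$ and $Q$ shows the same for the backward hypothesis.

\end{document}
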